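# Feature-Based Dynamic Pricing: A Proof with One Potential

Claude

*Autonomous unpublished manuscript*

We revisit the problem of a firm that prices a stream of products whose market values are an unknown linear function of their features. Cohen, Lobel, and Paes Leme showed that their EllipsoidPricing algorithm has worst-case regret $O(Rd^2\ln(T/d))$, where $d$ is the number of features, $T$ is the horizon, and $R$ bounds the norm of the unknown parameter. Their proof combines the volume estimate of the ellipsoid method with a perturbation analysis of the smallest eigenvalue. We prove the same theorem, for the same algorithm and parameter, with neither ingredient. We show instead that a single nonnegative potential falls whenever the firm explores. The argument takes a few lines and uses only $\ln z\le z-1$ and the Cauchy-Schwarz inequality. It also covers the shallow cuts used for noisy valuations.

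*Key words:* dynamic pricing, contextual search, ellipsoid method, potential function

## 1. Introduction

A seller who never sees the same product twice can learn only through the features that products share. Cohen et al. (2020) study this problem when values are linear in the features, an adversary picks the features, and the seller observes only whether each price is accepted. Their algorithm, EllipsoidPricing, keeps an ellipsoid around the unknown parameter. When the ellipsoid determines the value of the current product to within $\epsilon$, the seller *exploits* by posting a price that is sure to sell. Otherwise, the seller *explores* with a price that cuts the ellipsoid through its center.

The difficulty is to count the explore steps. Each one reduces the volume, but the volume has no obvious positive lower bound. The original proof supplies such a bound by following the shortest radius of the ellipsoid. This takes the characteristic polynomial of a rank-one perturbation and three lemmas: one to locate its smallest root, one to limit how fast the radius shrinks, and one to show that a sufficiently short radius stops shrinking.

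Our approach is to measure a quantity whose lower bound is automatic. If $A$ is the matrix of the ellipsoid, we use

$$\Phi(A)=\ln\det\left(I+36A/\epsilon^2\right).$$

Up to normalization, this is the logarithm of the volume after $(\epsilon/6)^2$ is added to every squared radius. The padding occurs only in the analysis. Clearly $\Phi\ge0$, and a first-order estimate shows that every explore step lowers $\Phi$ by at least $1/(5d)$. These two facts bound the number of explore steps.

## 2. Related Literature

Our argument draws on work in contextual pricing, the ellipsoid method, and online learning.

**Pricing with features.** The model, the algorithm, the theorem, and its reduction to a count of explore steps are all due to Cohen et al. (2020). Their exploration bound is still used in its original form, for instance by Feng and Rezaeimoghadam (2026). Other algorithms have lower regret. In particular, Liu et al. (2021) obtain $O(d\ln\ln T+d\ln d)$ for $R=1$ by tracking the volume of the Minkowski sum of the uncertainty set and a small ball. We borrow from them the idea of inflating a set so that its volume cannot vanish. Their prices are computed from the inflated set, so their analysis concerns a different algorithm.

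**The ellipsoid method.** The shortest earlier route we know to a count of this kind works with the inverse matrix. It goes back to Shor's analysis of space dilation (see Shor 1985, Chapter 3). Dadush et al. (2026, Lemmas 6.13-6.15) use an argument of this type to show that the ellipsoid method, started from a ball, finds a thin direction among its cuts. Adapted to pricing, this route has four steps:

1. Invert the update by the Sherman-Morrison formula.
2. Bound the trace of the inverse by induction over the cuts.
3. Show that the determinant of the inverse grows, using the volume estimate.
4. Compare the trace and the determinant by the arithmetic-geometric mean inequality.

Like the original proof, it plays two estimates against each other and needs an initial ellipsoid that is not too thin. Our proof has one estimate, which concerns a single step, and it permits an arbitrarily thin start.

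**Matrix potentials.** Regularized log-determinants are standard in online learning (Abbasi-Yadkori et al. 2011), as is the tangent inequality in Eq. (4) below (Hazan et al. 2007). There they are applied to a growing information matrix, which corresponds to $A^{-1}$, whereas we regularize $A$ itself. Cai et al. (2026) make a closely related move: they apply a tangent inequality to the trace of the square root of a shrinking matrix. Cosson et al. (2026) use that potential for contextual search. Both papers design new update rules. Our contribution is the observation that $\Phi$ decreases under the unmodified Löwner-John update, which we have not seen elsewhere.

## 3. Model

Nature fixes $\theta$ in a known full-dimensional polytope $K_1\subset\mathbb R^d$ whose points have Euclidean norm at most $R$. In period $t=1,\dots,T$, nature reveals a vector $x_t$ with $\|x_t\|\le1$, which may depend on the history. The seller posts a price $p_t$ and learns whether $p_t\le v_t$, where $v_t=\theta'x_t$. The regret is the worst case, over nature's choices, of

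$$\sum_{t=1}^T\left(v_t-p_t\,\mathbf 1\{p_t\le v_t\}\right).$$

Cohen et al. (2020) charge at most $R$ to an explore step, which presumes that revenue is never negative. We make this convention explicit. When market values are nonnegative, a computed price below $0$ is posted as $0$. If negative values are allowed, we use the floor $-R$ instead. A price at or below the floor is always accepted, so the convention changes no observation and no ellipsoid. In either case, a period contributes at most $2R$ to the regret. The Appendix shows that the theorem needs such a convention, however it is proved.

## 4. Ellipsoid Pricing

EllipsoidPricing takes a parameter $\epsilon>0$ and an ellipsoid $E_1\supseteq K_1$. In period $t$, let $[\underline b_t,\bar b_t]$ be the range of $\hat\theta'x_t$ over $\hat\theta\in E_t$.

- If $\bar b_t-\underline b_t\le\epsilon$, the algorithm exploits. It prices at $\underline b_t$ and keeps $E_{t+1}=E_t$.
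- Otherwise, it explores. It prices at $(\underline b_t+\bar b_t)/2$, and the response identifies a closed half of $E_t$ that contains $\theta$. The Löwner-John ellipsoid of this half, meaning the enclosing ellipsoid of least volume, becomes $E_{t+1}$.

By construction, $\theta\in E_t$ for all $t$. The following is Theorem 2 of Cohen et al. (2020), with explicit constants and an explicit dependence on $E_1$.

**Theorem 1.** *If the radii of $E_1$ are at most $r$, then EllipsoidPricing with $\epsilon=Rd^2/T$ satisfies*

$$\mathrm{Regret}\le Rd^2\left[1+20\ln\left(1+\frac{6rT}{Rd^2}\right)\right].$$

*In particular, if $r\le dR$, the regret is $O(Rd^2\ln(T/d))$ for $T\ge2d$.*

The condition $T\ge 2d$ only keeps $\ln(T/d)$ away from zero. The original proof takes $E_1$ inside the ball of radius $R$, so that $r=R$ is valid. The condition $r\le dR$ also covers the Löwner-John ellipsoid of every admissible $K_1$. Indeed, by the theorem of John (1948), shrinking that ellipsoid about its center by a factor $d$ places it inside $K_1$.

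We prove the theorem in Section 4.2, after writing the algorithm in matrix form.

### 4.1. A Primer on the Update

Write $E(A,a)=\{z:(z-a)'A^{-1}(z-a)\le1\}$, where $A$ is positive definite. The eigenvalues of $A$ are the squared radii. On this ellipsoid, $z'x$ ranges over the interval with endpoints $a'x\pm\sqrt{x'Ax}$. Hence, with $E_t=E(A_t,a_t)$, the algorithm explores exactly when

$$x_t'A_tx_t>\epsilon^2/4. \tag{1}$$

For $d\ge2$, the Löwner-John ellipsoid of the half $E(A,a)\cap\{z:\pm x'(z-a)\ge0\}$ is $E(\tilde A,\,a\pm b/(d+1))$, where

$$\tilde A=\frac{d^2}{d^2-1}\left(A-\frac{2}{d+1}bb'\right),\qquad b=\frac{Ax}{\sqrt{x'Ax}} \tag{2}$$

(Grötschel et al. 1993, Section 3.1). This is the formula by which the algorithm is run. For $d=1$, the interval is halved and $\tilde A=A/4$.

### 4.2. Regret Analysis

The theorem follows from a count of the explore steps.

**Lemma 1.** *For any $\epsilon>0$, if the radii of $E_1$ are at most $r$, then the number $N$ of explore steps satisfies $N\le10d^2\ln(1+6r/\epsilon)$.*

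We prove the lemma in Section 4.4.

*Proof of Theorem 1.* Since $v_t\in[\underline b_t,\bar b_t]$, an exploit step makes a sale and loses at most $\epsilon$. An explore step loses at most $2R$. Thus $\mathrm{Regret}\le T\epsilon+2RN$. Now apply Lemma 1 with $\epsilon=Rd^2/T$. □

### 4.3. Two Tools from Linear Algebra

For positive definite matrices $M,\tilde M$ and vectors $b,x$, we have

$$(b'x)^2\le(b'M^{-1}b)(x'Mx), \tag{3}$$

$$\ln\det\tilde M-\ln\det M\le\operatorname{tr}\big(M^{-1}(\tilde M-M)\big). \tag{4}$$

Eq. (3) is the Cauchy-Schwarz inequality for $M^{-1/2}b$ and $M^{1/2}x$. Eq. (4) is the inequality $\ln z\le z-1$, summed over the eigenvalues of $M^{-1/2}\tilde MM^{-1/2}$.

### 4.4. Back to the Explore Steps

*Proof of Lemma 1.* Let $\mu=\epsilon^2/36$ and $\Phi(A)=\ln\det(I+A/\mu)\ge0$. Consider an explore step with feature vector $x$ that takes $A$ to $\tilde A$, and put $M=A+\mu I$. Then $\operatorname{tr}(M^{-1}A)=d-\mu\operatorname{tr}(M^{-1})\le d$. Also, $x'Ax>9\mu$ by Eq. (1), so Eq. (3) gives

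$$b'M^{-1}b\ \ge\ \frac{(b'x)^2}{x'Mx}\ =\ \frac{x'Ax}{x'Ax+\mu\|x\|^2}\ \ge\ \frac9{10}. \tag{5}$$

For $d\ge2$, we apply Eq. (4) with $\tilde M=\tilde A+\mu I$ and substitute Eq. (2):

$$
\begin{aligned}
\Phi(\tilde A)-\Phi(A)\ \le\ \operatorname{tr}\big(M^{-1}(\tilde A-A)\big)
&=\frac{d}{d^2-1}\left(\frac{\operatorname{tr}(M^{-1}A)}{d}-\frac{2d}{d+1}\,b'M^{-1}b\right)\\
&\le\frac{d}{d^2-1}\left(1-\frac43\cdot\frac9{10}\right)\ \le\ -\frac1{5d}.
\end{aligned}
$$

For $d=1$, Eq. (4) bounds the change by $-\frac34A/(A+\mu)\le-\frac{27}{40}$, so the same conclusion holds. Exploit steps leave $\Phi$ unchanged. Since $\Phi\ge0$,

$$N\le5d\,\Phi(A_1)\le5d^2\ln(1+36r^2/\epsilon^2)\le10d^2\ln(1+6r/\epsilon).\qquad\square$$

To interpret the calculation, view Eq. (2) as a uniform dilation combined with a contraction along $b$. The dilation adds about $1/d$ to the log-determinant, and the contraction removes about $2/d$. Padding can only reduce the first effect. By Eq. (5), it preserves nine tenths of the second, because the seller explores only in directions where the ellipsoid is much wider than the padding.

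## 5. Noisy Valuations

To tolerate noise of size $\delta$, Cohen et al. (2020) move each cut away from the center by a margin $\delta$. The resulting algorithm, ShallowPricing, uses a parameter $\epsilon\ge4d\delta$ and changes its ellipsoid only when $x'Ax\ge\epsilon^2/4$. For $d\ge2$, its update is

$$\tilde A=\frac{d^2(1-\alpha^2)}{d^2-1}\left(A-\frac{2(1+d\alpha)}{(d+1)(1+\alpha)}bb'\right),\qquad\alpha=-\frac{\delta}{\sqrt{x'Ax}}. \tag{6}$$

Their analysis of this algorithm repeats the eigenvalue argument. Ours needs only different constants.

**Theorem 2.** *If $d\ge2$ and the radii of $E_1$ are at most $r$, then ShallowPricing explores at most $40d^2\ln(1+10r/\epsilon)$ times.*

*Proof.* Define $\Phi$ and $M$ as before, now with $\mu=\epsilon^2/100$. In an explore step, $x'Ax\ge25\mu$, so the calculation in Eq. (5) gives $b'M^{-1}b\ge25/26\ge24/25$. Put $s=-d\alpha\in[0,1/2]$. Eq. (6) becomes

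$$\tilde A-A=\frac{d(1-s)}{d^2-1}\left((1+s)\frac Ad-\frac{2(d+s)}{d+1}bb'\right).$$

Since $(d+s)/(d+1)\ge(2+s)/3$, Eq. (4) yields

$$\Phi(\tilde A)-\Phi(A)\le\frac{d(1-s)}{d^2-1}\left(1+s-\frac{16}{25}(2+s)\right)=-\frac{d(1-s)}{d^2-1}\cdot\frac{7-9s}{25}\le-\frac1{20d}.$$

The number of explore steps is therefore at most $20d\,\Phi(A_1)\le40d^2\ln(1+10r/\epsilon)$. □

With $r\le dR$ and $\epsilon=\max\{Rd^2/T,4d\delta\}$, this is $O(d^2\ln(1+\min\{T/d,R/\delta\}))$, which recovers the count in Theorem 3 of Cohen et al. (2020).

## 6. Conclusions

We derived the regret guarantee of EllipsoidPricing from the decrease of one nonnegative potential, with no control of individual eigenvalues and no separate volume estimate. The count of explore steps uses neither the centers of the ellipsoids nor the buyers' responses. It therefore holds for any run of the central-cut ellipsoid method that cuts only along directions of width greater than $\epsilon$.

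## Appendix

We show that logarithmic regret fails if the seller is charged for arbitrarily negative prices. This explains the convention in Section 3 and is not used in the proofs above.

Take $d=2$, $R=1$, and $\theta=0$. Let $K_1$ be a square inscribed in the unit circle, so that its Löwner-John ellipsoid $E_1$ is the unit disk. For large $n$, let $T=\lceil2(3/2)^n\rceil$, so that $\epsilon=4/T\le2(2/3)^n$.

By Eq. (2), when $A$ is diagonal, an explore step along a coordinate axis keeps it diagonal and moves the center along that axis by one third of the corresponding radius. The step multiplies that radius by $2/3$ and the other radius by $2/\sqrt3$.

Nature first presents $(1,0)$ for $n$ periods, all of which are explore steps. The second coordinate of the center is still $0$, and the second radius is now $L=(2/\sqrt3)^n$. Nature then presents $(0,1)$ four times. These are also explore steps, with computed prices

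$$0,\qquad L/3,\qquad L/9,\qquad -L/27.$$

Without a floor, the last price is accepted and contributes $L/27$ to the regret. Every other period contributes a nonnegative amount, since all market values are zero. Because $(2/\sqrt3)^3>3/2$, the regret would be $\Omega(T^{1/3})$.
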